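\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\begin{document}

\title[The heaviest Sidon subset]
      {The heaviest Sidon subset of a distribution on the integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
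Every set of $n$ integers contains a Sidon set of size $\gg\sqrt n$, by a theorem
of Koml\'os, Sulyok, and Szemer\'edi. The natural weighted extension would say
that every integer-valued random variable $X$ puts mass $\gg e^{-H_2(X)/2}$ on a
Sidon set, where $H_2$ is collision entropy. We show that this is false: under
$H_2(X)\le D$, with $D\ge1$, the guaranteed mass has order $D^{-1/2}e^{-D/2}$.
For every $h\ge2$ and every R\'enyi order $\beta>0$ we determine, up to constant
factors, the mass guaranteed on a $B_h$ set. A logarithmic correction occurs
exactly at $\beta=h$. We also show that a single heavy atom is extremal for all
budgets only from a threshold order strictly larger than $h$, which answers a
question of Woo. For $n$ arbitrary weights, the guaranteed weight is the weak
$\ell^h$ norm up to a factor $O_h(\log\log n)$, and for $h=2$ an unbounded factor
is necessary. The main tool is a rigidity theorem. For some $\eps=\eps(h)>0$ and
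large $N$, the $B_h$ subsets of $\{1,\dots,N\}$ of a given size
$s\ge N^{1/h-\eps}$ lie in at most $\exp(N^{1/h-2\eps})$ sets of size
$O_h(N/s^{h-1})$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Give the integers $1,2,3$ the probabilities $\frac14,\frac12,\frac14$. Since
$1+3=2+2$, the sum of two samples does not determine the unordered pair. One point
has to be discarded before it does, and at best $\frac34$ of the mass survives.
For a law spread over many integers, very little may survive. How much can always
be kept, if all we know is that the entropy is not too large?

A set is a \emph{Sidon set} if each sum of two of its elements determines the
summands up to order. Koml\'os, Sulyok, and Szemer\'edi \cite{KSS} proved that any
$n$ integers include a Sidon set of size $\gg\sqrt n$. So a uniform law $p$ puts
mass $\gg\lVert p\rVert_2=e^{-H_2(p)/2}$ on a Sidon set. There are good reasons to
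expect this of every law. If each point $a$ is selected independently with
probability $p_a/\lVert p\rVert_2$, the expected mass selected is
$\lVert p\rVert_2$, and each integer has on average at most one representation as
a sum of two distinct selected points. Moreover, Woo \cite[Corollary~6.10]{Woo}
proved the bound with constant one when $H_2(p)\le\log4$, and asked whether this
persists \cite[Question~8.2]{Woo}.

It does not hold with any constant. Let $\Psi(D)$ be the infimum, over
integer-valued $X$ with $H_2(X)\le D$, of the supremum of $\PR(X\in B)$ over Sidon
sets $B$. Logarithms are natural throughout.

\begin{theorem}[Sidon mass under a collision entropy budget]\label{thm:main}
For $D\ge1$,
\[
  \Psi(D)\asymp D^{-1/2}e^{-D/2}.
\]
\end{theorem}

The lower bound uses one scale at a time. Sort the atoms as $p_1\ge p_2\ge\cdots$
and apply the unweighted theorem to the first $i$ of them. This retains mass
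$\gg\sqrt i\,p_i$. The worst profile for this method is $p_i\propto i^{-1/2}$,
where about $D$ dyadic scales contribute equally to $\lVert p\rVert_2^2$ and only
one of them is used.

Why can the scales not be combined? List $[N]=\{1,\dots,N\}$ in random order, and
let $A_m$ consist of the first $m$ entries. We show that, with high probability,
\emph{every} Sidon set $B\subset[N]$ satisfies
\begin{equation}\label{eq:intro}
  \lvert B\cap A_m\rvert\cdot\lvert B\rvert\ll m
  \qquad(N^{1-\eps}\le m\le N).
\end{equation}
The set $A_m$ has Sidon subsets of size about $\sqrt m$, but by \eqref{eq:intro}
none of them can be enlarged inside $[N]$ by more than a constant factor. In this
range, a Sidon set that is dense at one scale is therefore sparse at all distant
scales.

\subsection{Which entropy order is critical?}\label{sec:orders}

Fix $h\ge2$. A \emph{$B_h$ set} is one in which each $h$-fold sum determines its
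summands up to order. For $\beta>0$ let $H_\beta$ be the R\'enyi entropy of order
$\beta$, and put
\[
  \mu_h(X)=\sup\{\PR(X\in B):B\subset\Z\text{ is }B_h\},\qquad
  \Psi_{h,\beta}(D)=\inf\{\mu_h(X):H_\beta(X)\le D\},
\]
the infimum being over integer-valued $X$. Thus $\Psi=\Psi_{2,2}$.

Two laws give immediate upper bounds. The uniform law on an interval gives
$O_h(e^{-(1-1/h)D})$. For $\beta>1$, one heavy atom, with the remaining mass spread
thinly over an interval, gives $e^{-(1-1/\beta)D}$. The exponents agree at
$\beta=h$, and this is the only order at which both examples have the wrong order
of magnitude.

\begin{theorem}[Classification by budget order]\label{thm:phase}
Fix $h\ge2$.
\begin{enumerate}
\item For each fixed $\beta>0$ and all $D\ge1$,
\[
  \Psi_{h,\beta}(D)\asymp_{h,\beta}
  \begin{cases}
    e^{-(1-1/h)D}, & \beta<h,\\
    D^{-1/h}e^{-(1-1/h)D}, & \beta=h,\\
    e^{-(1-1/\beta)D}, & \beta>h.
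  \end{cases}
\]
\item Uniformly for $\beta\ge\frac32$ and $D\ge1$,
\begin{equation}\label{eq:uniform}
  \Psi_{h,\beta}(D)\asymp_h e^{-(1-1/\beta)D}
  \Bigl(\sum_{1\le i\le e^D}i^{-\beta/h}\Bigr)^{-1/\beta}.
\end{equation}
\item There is a threshold $\beta_h$, with $h<\beta_h<\infty$, with the following
property. If $\beta\ge\beta_h$, then $\Psi_{h,\beta}(D)=e^{-(1-1/\beta)D}$ for all
$D>0$. If $1<\beta<\beta_h$, then $\Psi_{h,\beta}(D)<e^{-(1-1/\beta)D}$ for all
large $D$.
\end{enumerate}
\end{theorem}

By part 2, the transition takes place in the window
$\lvert\beta-h\rvert\asymp1/D$.

The function $\Psi_{h,\beta}$ arises in the stability problem posed by Li,
Gavalakis, and Kontoyiannis \cite{LGK} and developed in \cite{Woo}. Let $U_h$ be
the multiset of $h$ independent copies of $X$, and let $S_h$ be their sum. Woo's
function $\Phi^{\Z}_{\alpha,\beta,D,h}(C)$ is the supremum of $1-\mu_h(X)$ over
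integer-valued $X$ for which $H_\beta(X)\le D$ and the loss
$H_\alpha(U_h)-H_\alpha(S_h)$ is defined and at most $C$. In the \emph{dilution
regime}, where $0<\alpha<1$ and $\beta>\alpha$, the constraint on the loss has no
effect (Lemma~\ref{lem:dilution}):
\begin{equation}\label{eq:woo}
  \Phi^{\Z}_{\alpha,\beta,D,h}(C)=1-\Psi_{h,\beta}(D)\qquad(C,D>0).
\end{equation}
Question~8.2 of \cite{Woo} asks for this value, for the extremal laws at large
budgets, and whether the heavy atom is extremal when $\beta\ge h$.
Theorem~\ref{thm:phase} gives the retained mass up to a constant factor throughout
the regime, and its proof supplies laws attaining that order. Part 3 answers the
last question: the heavy atom is not extremal for large $D$ when
$h\le\beta<\beta_h$, and it is extremal when $\beta\ge\beta_h$. We do not determine
the leading constants in general, or the value of $\beta_h$.

\subsection{Arbitrary weights}\label{sec:weights}

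Let $w=(w_1,\dots,w_n)$ with $w_1\ge\dots\ge w_n\ge0$. An adversary places these
weights on distinct integers, and we then choose a $B_h$ set. The weight we can
guarantee is
\[
  \sigma_h(w)=\min_{\substack{a_1,\dots,a_n\in\Z\\ \text{distinct}}}\
  \max_{B\text{ is }B_h}\ \sum_{i\,:\,a_i\in B}w_i .
\]
Divide the indices into the doubly exponential blocks $I_0=\{1\}$ and
$I_j=[2^{2^{j-1}},2^{2^j})$ for $j\ge1$, and put
\[
  W_j=\max_{i\in I_j,\ i\le n}i^{1/h}w_i,\qquad
  \lVert w\rVert_{h,\infty}=\max_jW_j=\max_i i^{1/h}w_i ,
\]
where an empty maximum is zero. The last quantity is the weak $\ell^h$ norm of $w$.

\begin{theorem}[Weighted extraction]\label{thm:weights}
For every $h\ge2$ and every $w$ as above,
\begin{equation}\label{eq:weights}
  \lVert w\rVert_{h,\infty}\ \ll_h\ \sigma_h(w)\ \ll_h\ \sum_jW_j
  \ \ll\ \lVert w\rVert_{h,\infty}\log\log(n+2).
\end{equation}
For $h=2$ the lower bound improves to
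$\sigma_2(w)\gg\bigl(\sum_jW_j^2\bigr)^{1/2}$.
\end{theorem}

For example, the weights $w_i=i^{-1/2}$ have $\lVert w\rVert_2\asymp\sqrt{\log n}$,
whereas
\[
  \sqrt{\log\log n}\ \ll\ \sigma_2(w)\ \ll\ \log\log n\qquad(n\ge3).
\]
Thus $\sigma_2$ is not equivalent to the $\ell^2$ norm or to the weak $\ell^2$
norm, but it is much closer to the second.

\subsection{Methods and relation to prior work}\label{sec:related}

The upper bounds rest on the following statement.

\begin{theorem}[Rigidity of dense $B_h$ sets]\label{thm:containers}
For every $h\ge2$ there are $\eps\in(0,1/2h)$ and $K\ge1$ such that the following
holds for all large $N$. For each integer $s\ge N^{1/h-\eps}$ there is a family
$\Vc_s$ of subsets of $[N]$ such that
\begin{enumerate}
\item $\lvert\Vc_s\rvert\le\exp(N^{1/h-2\eps})$;
\item every member of $\Vc_s$ has at most $KN/s^{h-1}$ elements;
\item every $B_h$ set of size $s$ in $[N]$ is contained in a member of $\Vc_s$.
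\end{enumerate}
\end{theorem}

Both bounds matter. The effect in Theorem~\ref{thm:main} is logarithmic, so the
size of the containers has to be correct up to a constant
(Remark~\ref{rem:size}). Also, \eqref{eq:intro} concerns polynomially small parts
of $B$, so $\log\lvert\Vc_s\rvert$ has to be polynomially smaller than $s$.

Kohayakawa, Lee, R\"odl, and Samotij \cite{KLRS} counted Sidon sets and studied
them in random sets of integers, using the method of Kleitman and Winston
\cite{KW}; see \cite{DKLRS} for $B_h$ sets. In that approach a seed of $t$ known
elements yields a container of size about $N/t^{h-1}$. We use it as a first stage,
but it reaches the size in Theorem~\ref{thm:containers} only when $t\asymp s$. Our
second stage uses hypergraph containers \cite{BMS,ST}, with hypergraphs built
greedily as in \cite{MS}. The closest work is Yang's determination of the
exponential growth rates of the numbers of $C_4$-free graphs \cite{YangC4} and of
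Sidon sets \cite{YangSidon}, the latter matching a construction of Saxton and
Thomason \cite{STonline}. The device of setting aside a sparse graph of
exceptional pairs during the container process appears in Yang's work, and the
case $h=2$ of Theorem~\ref{thm:containers} should be regarded as a relative of
those results. The additional ingredient here is Lemma~\ref{lem:expand}, an
expansion estimate valid for every $h$. It bounds the final container in terms of
the size of any one $B_h$ set inside it, without requiring that set to be revealed.

For uniform weights, the constant of \cite{KSS} was improved by Abbott
\cite{Abbott} and by Bailleul and Riblet \cite{BR}. The first inequality in
\eqref{eq:weights} is an immediate consequence of the unweighted theorem. The
improvement for $h=2$ adapts to arbitrary sets the stacking of dense blocks used
by Erd\H{o}s and Kr\"uckeberg for infinite Sidon sets; see
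\cite[Chapter~II]{HR}.

Section~\ref{sec:prelim} collects basic facts, and Section~\ref{sec:extract}
proves the extraction bounds. Section~\ref{sec:rigid} proves
Theorem~\ref{thm:containers}. Section~\ref{sec:sharp} constructs the hard weights
and completes the proofs of the other theorems. Section~\ref{sec:open} states what
remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

From now on $h\ge2$ is fixed, and implied constants may depend on $h$. We write
$\T=\mathbb R/\Z$, $x_+=\max\{x,0\}$, and $\Sigma U$ for the sum of the elements of
a finite set $U\subset\Z$. A \emph{solution of order $j$} in a set $V$ is a tuple
in $V^{2j}$ satisfying
\[
  x_1+\dots+x_j=y_1+\dots+y_j .
\]
Repeated entries are allowed. A \emph{cross pair} of the solution consists of one
entry from each side.

For a law $p$ we have $H_\beta(p)=(1-\beta)^{-1}\log\sum_ap_a^\beta$, and $H_1$ is
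Shannon entropy. The entropy $H_\beta$ is nonincreasing in $\beta$. For $\beta>1$,
\begin{equation}\label{eq:budget}
  H_\beta(p)\le D\iff\lVert p\rVert_\beta\ge e^{-(1-1/\beta)D}.
\end{equation}

\subsection{Basic properties}

A $B_h$ set is a $B_j$ set for every $j\le h$. In particular, each nonzero
difference occurs in it at most once. A $B_h$ set of size $s$ in $[N]$ has
$s^h/h!\le hN$, and so
\begin{equation}\label{eq:size}
  s\le hN^{1/h}.
\end{equation}

The definition of $\sigma_h(w)$ does not depend on the order of the weights. It is
homogeneous and nondecreasing in each weight, and zero weights do not affect it.
If the weights are divided into groups, then $\sigma_h(w)$ is at most the sum of
its values on the groups, since optimal placements of the groups can be translated
to be disjoint. Any two integers form a $B_h$ set, so $\sigma_h(w)\ge w_1+w_2$.

\begin{lemma}[Signed sums]\label{lem:signed}
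Let $B$ be a $B_h$ set of size $s$, let $z\in\Z$, and let $i,i'\ge0$. There are at
most $s^{(i+i'-h)_+}$ pairs of disjoint sets $U,U'\subset B$ with
$\lvert U\rvert=i$, $\lvert U'\rvert=i'$ and $\Sigma U-\Sigma U'=z$.
\end{lemma}

\begin{proof}
Suppose $i+i'\le h$, and let $(U,U')$ and $(Y,Y')$ be two such pairs. Then
$\Sigma U+\Sigma Y'=\Sigma Y+\Sigma U'$, so the two sides have the same multiset
of terms. Since $U\cap U'=\emptyset$, this forces $U\subset Y$. Hence $U=Y$ and
$U'=Y'$. If $i+i'>h$, choose $i+i'-h$ of the elements first and apply the previous
case to the rest.
\end{proof}

\begin{lemma}[From weights to laws]\label{lem:fill}
Let $\beta>1$ and $D>0$, and let $w\ne0$ have at most $e^D$ entries. Then
\[
  \Psi_{h,\beta}(D)\le e^{-(1-1/\beta)D}\,
  \frac{\sigma_h(w)}{\lVert w\rVert_\beta}.
\]
\end{lemma}

\begin{proof}
Rescale so that $\lVert w\rVert_\beta=e^{-(1-1/\beta)D}$. By H\"older's inequality,
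$\lVert w\rVert_1\le1$. Place $w$ optimally, and spread the missing mass uniformly
over a disjoint interval of $L$ integers. The resulting law meets the budget by
\eqref{eq:budget}. By \eqref{eq:size}, its $B_h$ subsets have mass at most
$\sigma_h(w)+hL^{1/h-1}$. Let $L\to\infty$.
\end{proof}

\begin{lemma}\label{lem:dilution}
Identity \eqref{eq:woo} holds whenever $0<\alpha<1$ and $\beta>\alpha$.
\end{lemma}

\begin{proof}
The inequality $\le$ follows by dropping the constraint on the loss. For the
reverse we use \cite[Proposition~6.6 and the proof of Corollary~6.7]{Woo}: if $Y$
is integer-valued with finite support and $H_\beta(Y)<D$, then
$\Phi^{\Z}_{\alpha,\beta,D,h}(C)\ge1-\mu_h(Y)$ for every $C>0$.

Let $H_\beta(X)\le D$. Merge all atoms outside a large finite set into a largest
atom, which does not increase $H_\beta$. Unless the result is a point mass,
transfer a little mass from another atom to the largest, which decreases $H_\beta$
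strictly. This gives variables $Y$ as above whose laws are arbitrarily close to
that of $X$ in total variation. Then $\mu_h(Y)$ is arbitrarily close to $\mu_h(X)$.
\end{proof}

We use the container lemma in the following form \cite[Section~3]{BMSsurvey}. For
a hypergraph $\Hc$, let $e(\Hc)$ be its number of edges, and let $\Delta_\ell(\Hc)$
be the largest number of edges containing a given $\ell$-set.

\begin{lemma}[Hypergraph container lemma]\label{lem:hcl}
For every $k\ge2$ there is $\delta_k>0$ with the following property. Let $\Hc$ be
a $k$-uniform hypergraph on $V$ with at least one edge, and let $b,r$ be positive
integers such that
\[
  \Delta_\ell(\Hc)\le\Bigl(\frac b{\lvert V\rvert}\Bigr)^{\ell-1}\frac{e(\Hc)}r
  \qquad(1\le\ell\le k).
\]
Then there is a map $f$ from subsets of $V$ to subsets of $V$ such that every
independent set $I$ has a subset $S$ with
\[
  \lvert S\rvert\le kb,\qquad I\subset S\cup f(S),\qquad
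  \lvert f(S)\rvert\le\lvert V\rvert-\delta_kr .
\]
\end{lemma}

\section{Extraction}\label{sec:extract}

We begin with the unweighted theorem, and include the standard proof by random
dilation (compare \cite{BR}). Let $\theta,\varphi$ be independent and uniform in
$\T$, and put $\psi(a)=\theta a+\varphi$. The points $\psi(a)$, $a\in\Z$, are
uniform and pairwise independent.

\begin{lemma}[\cite{KSS}]\label{lem:kss}
Every set $A$ of $n$ integers contains a $B_h$ set of size $\gg n^{1/h}$.
\end{lemma}

\begin{proof}
Choose a prime $q$ with $n^{1/h}<q\le2n^{1/h}$, and put $m=q^h-1$. By
\cite{BoseChowla} there is a $B_h$ set $S\subset\Z/m\Z$ of size $q$. For $k\in S$
consider the arc $[k/m,\,k/m+1/(hm))$. Put $\lambda=n/(hm)$, so that
$1\ll\lambda\le1$. By inclusion--exclusion, each arc meets $\psi(A)$ with
probability at least $\lambda-\lambda^2/2$. Fix $\psi$ for which at least
$q\lambda/2$ arcs are met, and choose one element of $A$ over each such arc. If
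two $h$-fold sums of chosen elements agree, then the corresponding sums in $S$
agree modulo $m$. So the chosen elements form a $B_h$ set.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:weights}]
Fix a placement $a_1,\dots,a_n$. Lemma~\ref{lem:kss}, applied to
$\{a_1,\dots,a_i\}$, gives a $B_h$ set of weight $\gg i^{1/h}w_i$. This proves the
first inequality in \eqref{eq:weights}.

Now let $h=2$, and let $j_0$ be a large absolute constant. The blocks with $j<j_0$
are covered by the first inequality. So it suffices to find a Sidon set of weight
$\gg W$, where $W^2=\sum_{j\in J}W_j^2>0$ and $J$ consists of the $j\ge j_0$ with
$W_j>0$ in one residue class modulo $5$. For $j\in J$, let $n_j\in I_j$ attain
$W_j$, and put $A_j=\{a_1,\dots,a_{n_j}\}$ and $\ell_j=W_j^2/W^2$.

\emph{Step 1: one arc for each block.} Partition $\T$ into half-open arcs $T_j$ of
length $\ell_j$. Let $T_j'$ be the open middle third of $T_j$, so that
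$T_j'+T_j'-T_j'\subset T_j$. Put $A_j'=\{a\in A_j:\psi(a)\in T_j'\}$. Call $j$
\emph{good} if
\[
  \ell_j\ge n_j^{-1/2}\qquad\text{and}\qquad\lvert A_j'\rvert\ge\ell_jn_j/6 .
\]
The arcs violating the first condition have total length at most
$\sum_{j\in J}n_j^{-1/2}\le\frac12$. If the first condition holds, then the second
has probability at least $\frac12$, by Chebyshev's inequality. Fix $\psi$ for which
the good arcs have total length at least $\frac14$. For each good $j$,
Lemma~\ref{lem:kss} gives a Sidon set $B_j\subset A_j'$ with
$\lvert B_j\rvert\gg\sqrt{\ell_jn_j}\ge n_j^{1/4}$.

\emph{Step 2: joining the blocks.} Take the good indices in increasing order, and
let $Y$ be the Sidon set built before $j$ is reached. Its points have indices below
$2^{2^{j-5}}$, so $\lvert Y\rvert\le n_j^{1/16}$. Also $\psi(Y)\cap T_j=\emptyset$.
Consider a nontrivial solution of order $2$ in $Y\cup B_j$.

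It cannot have exactly three entries in $B_j$, since $\psi$ would then map the
fourth into $T_j$. If it has exactly one entry in $B_j$, that entry lies in
$Y+Y-Y$. If it has exactly two, then their sum lies in $Y+Y$ or their difference
lies in $(Y-Y)\setminus\{0\}$, and each such value determines the pair. Hence all
these solutions disappear after deleting at most
$3\lvert Y\rvert^3\le3n_j^{3/16}$ points of $B_j$. This is less than half of $B_j$.
We add the rest to $Y$.

Every point of $A_j$ has weight at least $w_{n_j}$. The final set therefore has
weight
\[
  \gg\sum_{j\text{ good}}\sqrt{\ell_jn_j}\,w_{n_j}
  =W\sum_{j\text{ good}}\ell_j\ge W/4 .\qedhere
\]
\end{proof}

\section{Rigidity of dense \texorpdfstring{$B_h$}{Bh} sets}\label{sec:rigid}

\subsection{Expansion}

The container process will stop at sets of the following kind. Call a finite set
$V\subset\Z$ \emph{$\Delta$-degenerate} if it carries a reflexive symmetric
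relation $\sim$ such that
\begin{itemize}
\item each point is related to at most $\Delta$ points;
\item in every solution of order $2$ or $h$ in $V$, the entries in some two
different positions are related.
\end{itemize}
The model is the set of all points of $[N]$ lying over a $B_h$ set modulo $m$, with
two points related when they are congruent. There a large $B_h$ subset uses
essentially one point from each class. The next lemma extracts a consequence of
this behaviour for an arbitrary relation.

\begin{lemma}[Expansion]\label{lem:expand}
Put $c=1/(10h^2)$. Let $V$ be $\Delta$-degenerate, and let $B\subset V$ be a $B_h$
set of size $s$. Suppose that $\Delta\le s^c$, that $\lvert V\rvert\le s^{1+c}$, and
that $s$ is large in terms of $h$. Then
\[
  \bigl\lvert\{x+b_1+\dots+b_{h-1}:x\in V,\ b_i\in B\}\bigr\rvert
  \gg\lvert V\rvert\,s^{h-1}.
\]
\end{lemma}

\begin{proof}
Put $n=\lvert V\rvert$. For a finite $Y\subset\Z$ write
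$\widehat Y(\theta)=\sum_{y\in Y}e^{2\pi iy\theta}$. Let $\rho_j(d)$ count the tuples
in $V^{2j}$ with $x_1+\dots+x_j-y_1-\dots-y_j=d$, and put
$E_j=\rho_j(0)=\int_\T\lvert\widehat V\rvert^{2j}$. Let $P\ge32$ be a constant,
depending only on $h$, to be fixed in Step~4.

\emph{Step 1: small energy.} Let $j\in\{2,h\}$. The number of solutions of order $j$
with prescribed entries in two given positions is at most
$\int_\T\lvert\widehat V\rvert^{2j-2}$, which is at most $E_j^{1-1/j}$ by H\"older's
inequality. There are at most $\Delta n$ related ordered pairs. Hence
$E_j\le2j^2\Delta n\,E_j^{1-1/j}$, that is,
\begin{equation}\label{eq:energy}
  E_j\le(2j^2\Delta n)^j .
\end{equation}

\emph{Step 2: few popular differences.} For $j\in\{2,h\}$ put
\[
  Q_j=\Bigl\{d\in\Z:\rho_{j-1}(d)\ge\frac{s^{j-1}}{P\Delta}\Bigr\}.
\]
Parseval's identity gives
$\int_\T\lvert\widehat{Q_j}\rvert^j\le\lvert Q_j\rvert^{j-1}$. By H\"older's
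inequality and \eqref{eq:energy},
\[
  \lvert Q_j\rvert\frac{s^{j-1}}{P\Delta}\le\sum_{d\in Q_j}\rho_{j-1}(d)
  \le\int_\T\lvert\widehat{Q_j}\rvert\,\lvert\widehat V\rvert^{2j-2}
  \le\lvert Q_j\rvert^{1-1/j}(2j^2\Delta n)^{j-1}.
\]
So $\lvert Q_j\rvert\ll s^{cj(2j-1)}\le s^{1/5}$. The set $Q=Q_2\cup Q_h\cup\{0\}$
is symmetric and has size $O(s^{1/5})$.

Each nonzero element of $Q-Q$ occurs at most once as a difference in $B$. Deleting
at most $\lvert Q\rvert^2$ points therefore leaves $B'\subset B$ with
$\lvert B'\rvert\ge s/2$ such that
\begin{equation}\label{eq:disjoint}
  \text{the translates }b+Q,\ b\in B',\text{ are pairwise disjoint.}
\end{equation}
In particular, no two distinct points of $B'$ differ by an element of $Q$.

Call a solution of order $j\in\{2,h\}$ \emph{accidental} if it has a related cross
pair whose difference lies outside $Q$. Choose first the two positions, then the
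related pair, and then the other entries. This shows that the number of accidental
solutions of order $j$ is at most
\begin{equation}\label{eq:accident}
  j^2\cdot\Delta n\cdot\frac{s^{j-1}}{P\Delta}=\frac{j^2}{P}\,ns^{j-1}.
\end{equation}

\emph{Step 3: sums of two terms.} From $V\times B'$ remove each pair $(x,b)$ with
$x\sim b$, and each pair that is the left side of an accidental solution of order
$2$. At least $ns/2-\Delta n-4ns/P\ge ns/4$ pairs remain.

Suppose two distinct remaining pairs satisfy $x+b=x'+b'$. This solution has two
related entries. They are not on the same side, and the solution is not accidental,
so some cross pair has its difference in $Q$. By \eqref{eq:disjoint},
$x-x'=b'-b\notin Q$. Hence $x-b'=x'-b\in Q$. By \eqref{eq:disjoint} again, $x$
determines $b'$, and then $(x,b)$ determines $x'$. Thus no sum is shared by more
than two remaining pairs. We obtain a family $\Pc\subset V\times B'$ of at least
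$ns/8$ unrelated pairs with distinct sums. This proves the lemma for $h=2$.

\emph{Step 4: sums of $h\ge3$ terms.} Put $B_x=\{b:(x,b)\in\Pc\}$. Let $\Tc$ consist
of the pairs $(x,U)$ in which $x\in V$ and $U$ is an $(h-1)$-subset of $B_x$ with no
two distinct elements related. At least $n/16$ points $x$ have
$\lvert B_x\rvert\ge s/16$, and at most $\Delta s^{h-2}$ subsets of $B$ of size $h-1$
contain two distinct related elements. So
\[
  \lvert\Tc\rvert\ge\gamma ns^{h-1},
\]
where $\gamma>0$ depends on $h$ but not on $P$. Fix $P=\max\{32,\,4h^2/\gamma\}$.

We count the ordered pairs of distinct members of $\Tc$ with
$x+\Sigma U=x'+\Sigma U'$, according to $j=\lvert U\setminus U'\rvert$. The case
$j=0$ is impossible. So is $j=1$, because the sums in $\Pc$ are distinct. For
$2\le j\le h-2$, choose $x$, $x'$ and $U\cap U'$, and apply Lemma~\ref{lem:signed}.
This gives at most
\[
  n^2s^{h-1-j}s^{(2j-h)_+}\le n^2s^{h-3}
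\]
pairs.

Finally let $j=h-1$, so that $U\cap U'=\emptyset$. By \eqref{eq:accident}, at most
$\gamma ns^{h-1}/4$ such pairs give accidental solutions. In each of the others,
some cross pair has its difference in $Q$. By \eqref{eq:disjoint}, that cross pair
involves $x$ or $x'$. If $x-x'\in Q$, then Lemma~\ref{lem:signed} leaves at most
$n\lvert Q\rvert s^{h-2}$ possibilities. If $x-b'\in Q$ for some $b'\in U'$, then $x$
determines $b'$. After choosing $x$ and $x'$, we apply Lemma~\ref{lem:signed} to $U$
and $U'\setminus\{b'\}$ and obtain at most $n^2s^{h-3}$ possibilities. The case
$x'-b\in Q$ with $b\in U$ is symmetric.

The total number of colliding pairs is at most
\[
  \tfrac14\gamma ns^{h-1}+O\bigl(n^2s^{h-3}+n\lvert Q\rvert s^{h-2}\bigr)
  \le\tfrac12\lvert\Tc\rvert .
\]
Deleting one member of each leaves at least $\gamma ns^{h-1}/2$ distinct sums.
\end{proof}

\subsection{Building the containers}

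\begin{proof}[Proof of Theorem~\ref{thm:containers}]
Let $\eps>0$ be small in terms of $h$, and put $R=N^\eps$. By \eqref{eq:size} we may
assume that $N^{1/h}/R\le s\le hN^{1/h}$. Given a $B_h$ set $B\subset[N]$ of size
$s$, we maintain a set $S\subset B$ of revealed points and a set $V$ with
$B\subset S\cup V$. At every stage, $V$ is determined by $N$, $s$ and the sequence
of sets revealed so far. Auxiliary choices are made by fixed rules.

\emph{Step 1: a container of nearly the right size.} Reveal a subset
$S_0\subset B$ of size $t=\lceil N^{1/h}R^{-3}\rceil$, and put $T=\binom t{h-1}$.
Join distinct $x,x'\in[N]\setminus S_0$ by an edge if
\begin{equation}\label{eq:seed}
  x+\Sigma U=x'+\Sigma U'
\end{equation}
for some $(h-1)$-subsets $U,U'$ of $S_0$. Then $B\setminus S_0$ is independent.

Let $V\subset[N]\setminus S_0$ have $\lvert V\rvert\ge2hN/T$. By the Cauchy--Schwarz
inequality, \eqref{eq:seed} has at least $(\lvert V\rvert T)^2/(hN)$ solutions with
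$x,x'\in V$. Exactly $\lvert V\rvert T$ of them have $x=x'$, and this is at most half
of the lower bound. By Lemma~\ref{lem:signed}, each pair $x\ne x'$ occurs in at most
\[
  \sum_{j=1}^{h-1}t^{h-1-j}\,t^{(2j-h)_+}\le ht^{h-2}
\]
solutions. So the graph induced on $V$ has a vertex of degree
$\gg\lvert V\rvert t^h/N\ge\lvert V\rvert R^{-3h}$.

Start from $V=[N]\setminus S_0$. While $\lvert V\rvert\ge2hN/T$, take the first
vertex of largest degree in $V$. If it is not in $B$, delete it. If it is in $B$,
reveal it and delete it together with its neighbours. Only $O(R^{3h}\log N)$
vertices are revealed, and together with $S_0$ they determine the whole run. At the
end,
\begin{equation}\label{eq:first}
  \lvert V\rvert<2hN/T\le N^{1/h}R^{3h}.
\end{equation}

\emph{Step 2: shrinking the container.} Put
\[
  b=\lceil N^{1/h}R^{-3h-5}\rceil,\qquad
  r=\Bigl\lfloor\frac s{16h}\Bigr\rfloor,\qquad
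  M=\lceil R^{(6h+5)(2h-1)}\rceil .
\]
For $j\in\{2,h\}$, consider the $2j$-subsets of $V$ that can be split into two
$j$-sets with equal sums. Let $\Hc_j$ be a maximal family of these such that each
point lies in at most $M$ members and each pair of points lies in at most one. The
set $B\cap V$ is independent in $\Hc_j$.

Suppose that $e(\Hc_j)\ge Mr$ for some $j\in\{2,h\}$. Then
$\Delta_1(\Hc_j)\le e(\Hc_j)/r$. For $2\le\ell\le2j$, the bound \eqref{eq:first} gives
\[
  \Delta_\ell(\Hc_j)\le1\le R^{-(6h+5)(\ell-1)}M
  \le\Bigl(\frac b{\lvert V\rvert}\Bigr)^{\ell-1}\frac{e(\Hc_j)}r .
\]
By Lemma~\ref{lem:hcl}, we may reveal at most $2hb$ further points of $B$ and shrink
$V$ by $\gg r$ points. Repeat this, choosing the families $\Hc_j$ afresh each time,
until both have fewer than $Mr$ edges. There are $O(R^{3h+1})$ rounds, and they
reveal $O(N^{1/h}R^{-4})$ points in all.

The two steps together reveal $O(N^{1/h}R^{-3})$ points. In particular
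$\lvert S\rvert\le s/4$. The sequence of revealed sets can be written as a word of
length $O(N^{1/h}R^{-3})$ over the alphabet $[N]$ with one separator added. So there
are at most $\exp(N^{1/h}R^{-2})$ possibilities for the final set $S\cup V$. These
sets form $\Vc_s$, and properties 1 and 3 hold.

\emph{Step 3: the size of the final container.} Fewer than $2jr$ points have degree
$M$ in $\Hc_j$. Remove all such points, for both values of $j$, to obtain
$V'\subset V$ with $\lvert V\setminus V'\rvert\le4hr\le s/4$. Declare two points of
$V'$ related if they are equal or share an edge of $\Hc_2$ or $\Hc_h$. A solution of
order $j\in\{2,h\}$ in $V'$ without related entries could be added to $\Hc_j$,
contradicting maximality. Thus $V'$ is $4hM$-degenerate.

The $B_h$ set $B\cap V'$ has at least $s/2$ elements. Both $M$ and
$\lvert V'\rvert/s$ are at most $R^{O(h^2)}$, so Lemma~\ref{lem:expand} applies when
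$\eps$ is small enough. The sums counted there lie in $[hN]$. Hence
$\lvert V'\rvert\ll N/s^{h-1}$. Finally,
\[
  \lvert S\cup V\rvert\le\lvert V'\rvert+s/2\ll N/s^{h-1}
\]
by \eqref{eq:size}. This is property 2.
\end{proof}

\begin{remark}[the size cannot be reduced]\label{rem:size}
Let $s$ be prime with $N^{1/h-\eps}\le s\le N^{1/h}$, and take a $B_h$ set of size $s$
modulo $s^h-1$. As in \cite{STonline}, choosing one point of $[N]$ over each residue
gives at least $(N/2s^h)^s$ different $B_h$ sets. A set of size at most
$N/(4es^{h-1})$ has at most $(N/4s^h)^s$ subsets of size $s$. So at least $2^s$
containers of that size would be needed, far more than Theorem~\ref{thm:containers}
allows.
\end{remark}

\section{Sharpness: weights from a random ordering}\label{sec:sharp}

\subsection{An ordering that admits only one scale}

\begin{proposition}\label{prop:order}
Let $\eps$ be as in Theorem~\ref{thm:containers}. For every $N$ there is an ordering
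$a_1,\dots,a_N$ of $[N]$ such that, with $A_m=\{a_1,\dots,a_m\}$, every $B_h$ set
$B\subset[N]$ satisfies
\begin{equation}\label{eq:order}
  \lvert B\cap A_m\rvert\cdot\lvert B\rvert^{h-1}\ll m\qquad(N^{1-\eps}\le m\le N).
\end{equation}
A uniformly random ordering has this property with probability $1-o(1)$. For any
such ordering and any $B_h$ set $B$,
\begin{equation}\label{eq:onescale}
  \sum_{\substack{N^{1-\eps}\le i\le N\\ a_i\in B}}i^{-1/h}\ll1 .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $N$ is large. If $\lvert B\rvert<N^{1/h-\eps}$, then
$\lvert B\rvert^h\le m$ and \eqref{eq:order} is immediate. Otherwise
$s=\lvert B\rvert$ satisfies $N^{1/h-\eps}\le s\le hN^{1/h}$.

Choose the ordering at random. Fix such an $s$, a set $V\in\Vc_s$ and an integer
$m\in[N^{1-\eps},N]$. Put $k=\lceil e^2Km/s^{h-1}\rceil$, so that
$k\gg N^{1/h-\eps}$. A given $k$-set lies in $A_m$ with probability at most
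$(m/N)^k$. Therefore
\[
  \PR\bigl(\lvert V\cap A_m\rvert\ge k\bigr)
  \le\Bigl(\frac{e\lvert V\rvert m}{kN}\Bigr)^k\le e^{-k}.
\]
There are at most $N^2\exp(N^{1/h-2\eps})$ triples $(s,V,m)$. So with probability
$1-o(1)$ we have $\lvert V\cap A_m\rvert\le e^2Km/s^{h-1}$ for all of them. This
proves \eqref{eq:order}.

For \eqref{eq:onescale}, discard the points of $B$ that do not occur in the sum, and
write $B=\{a_{i_1},\dots,a_{i_s}\}$ with $i_1<\dots<i_s$. Taking $m=i_k$ in
\eqref{eq:order} gives $i_k\gg ks^{h-1}$. Hence
\[
  \sum_{k=1}^si_k^{-1/h}\ll s^{-(1-1/h)}\sum_{k=1}^sk^{-1/h}\le2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:weights}]
Let $z\ge1$ be real. By \eqref{eq:onescale} with $N=\lfloor z\rfloor$, the weights
$i^{-1/h}$ with $z^{1-\eps}\le i\le z$ have $\sigma_h\ll1$. Each block $I_j$ lies in
an interval $[y,y^2]$, and so it is covered by $\lceil1/\eps\rceil$ ranges
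$[z^{1-\eps},z]$. For $i\in I_j$ we have $w_i\le W_ji^{-1/h}$. Monotonicity and
subadditivity of $\sigma_h$ now give $\sigma_h(w)\ll\sum_jW_j$. The last inequality
in \eqref{eq:weights} holds because $O(\log\log(n+2))$ blocks meet $[n]$.
\end{proof}

\subsection{The entropy classification}

For an integer $\ell\ge1$ consider the truncated power law
\[
  v^{(\ell)}_i=\max\{i,\sqrt\ell\,\}^{-1/h}\qquad(1\le i\le\ell).
\]
Here $i^{1/h}v_i^{(\ell)}=\min\{1,(i/\sqrt\ell)^{1/h}\}$. At most two blocks meet
$[\sqrt\ell,\ell]$, and on the earlier blocks $W_j$ decreases at least geometrically
as $j$ decreases. So Theorem~\ref{thm:weights} gives
\begin{equation}\label{eq:hard}
  \sigma_h(v^{(\ell)})\ll1 .
\end{equation}
On the other hand,
\begin{equation}\label{eq:lognorm}
  \lVert v^{(\ell)}\rVert_h^h=\sum_{i\le\ell}\frac1{\max\{i,\sqrt\ell\}}
  \ge\frac12\int_0^\ell\frac{dx}{\max\{x,\sqrt\ell\}}\ge\frac{1+\log\ell}4 .
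\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(2)]
Put $n=\lfloor e^D\rfloor$ and $Z=\sum_{i\le n}i^{-\beta/h}$. In this proof the
implied constants do not depend on $\beta$.

\emph{Lower bound.} Let $X$ have atoms $p_1\ge p_2\ge\cdots$ and $H_\beta(X)\le D$,
and put $m=\sup_ii^{1/h}p_i$. Theorem~\ref{thm:weights}, applied to finitely many
atoms at a time, gives $\mu_h(X)\gg m$. For $i>4e^D$ we have $p_i\le1/i<e^{-D}/4$.
Since $\beta\ge\frac32$, these atoms contribute at most $\frac12e^{-(\beta-1)D}$ to
$\sum_ip_i^\beta$. By \eqref{eq:budget} and the inequality $4e^D\le8n$,
\[
  \tfrac12e^{-(\beta-1)D}\le\sum_{i\le8n}p_i^\beta\le8m^\beta Z .
\]
This gives the lower bound in \eqref{eq:uniform}.

\emph{Upper bound.} By Lemma~\ref{lem:fill} and \eqref{eq:hard}, it suffices to find
$\ell\le n$ with $\lVert v^{(\ell)}\rVert_\beta^\beta\gg Z$. Put
$\eta=\lvert1-\beta/h\rvert$.

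If $\beta\le h$, take $\ell=n$. The terms of $Z$ with $i>\sqrt n$ occur in
$\lVert v^{(n)}\rVert_\beta^\beta$. The other terms sum to at most
$n^{\eta/2}(1+\log n)$, and by \eqref{eq:lognorm}
\[
  n^{\eta/2}(1+\log n)\le4n^{\eta/2}\lVert v^{(n)}\rVert_h^h
  \le4\lVert v^{(n)}\rVert_\beta^\beta .
\]

If $\beta>h$, take $\ell=\min\{n,\lfloor e^{1/\eta}\rfloor\}$. Then
$Z\le1+\min\{\log n,1/\eta\}\le2+\log\ell$, while
\[
  \lVert v^{(\ell)}\rVert_\beta^\beta\ge\ell^{-\eta}\lVert v^{(\ell)}\rVert_h^h
  \ge\frac{1+\log\ell}{4e}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(1), and of Theorem~\ref{thm:main}]
For fixed $\beta\ge\frac32$, the sum in \eqref{eq:uniform} has order
$e^{(1-\beta/h)D}$, $D$ or $1$, according as $\beta<h$, $\beta=h$ or $\beta>h$. For
$\beta<\frac32$, monotonicity of R\'enyi entropy gives
$\Psi_{h,\beta}(D)\ge\Psi_{h,3/2}(D)\gg e^{-(1-1/h)D}$. The uniform law on
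$\{1,\dots,\lfloor e^D\rfloor\}$ gives the matching upper bound, by \eqref{eq:size}.
Theorem~\ref{thm:main} is the case $h=\beta=2$.
\end{proof}

\subsection{When the heavy atom is extremal}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(3)]
For $\beta>1$ put
\[
  \kappa(\beta)=\inf_{w\ne0}\frac{\sigma_h(w)}{\lVert w\rVert_\beta}\in[0,1].
\]
Truncating the support shows that $\mu_h(X)\ge\kappa(\beta)\lVert p\rVert_\beta$ for
every $X$ with law $p$. Together with \eqref{eq:budget} and Lemma~\ref{lem:fill}, this
gives
\begin{equation}\label{eq:kappa}
  \kappa(\beta)\le e^{(1-1/\beta)D}\Psi_{h,\beta}(D)\le1,\qquad
  \lim_{D\to\infty}e^{(1-1/\beta)D}\Psi_{h,\beta}(D)=\kappa(\beta).
\end{equation}
So it suffices to show that $\{\beta>1:\kappa(\beta)=1\}=[\beta_h,\infty)$ for some
$\beta_h\in(h,\infty)$.

For each $w$, the norm $\lVert w\rVert_\beta$ is continuous and nonincreasing in
$\beta$. Hence $\kappa$ is nondecreasing, and the set in question is closed in
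$(1,\infty)$. By \eqref{eq:uniform} and \eqref{eq:kappa}, for $\beta>h$ we have
\[
  \kappa(\beta)\asymp\Bigl(\sum_{i\ge1}i^{-\beta/h}\Bigr)^{-1/\beta},
\]
which tends to $0$ as $\beta\downarrow h$.

It remains to show that $\kappa(\beta)=1$ for large $\beta$. Normalize $w$ so that
$\sigma_h(w)=1$, and pad it with zeros. Then $w_1+w_2\le1$. By \eqref{eq:weights}
there is $L=L(h)$ such that $w_i\le u_i:=\min\{\frac12,Li^{-1/h}\}$ for all $i\ge2$.
By dominated convergence, $\sum_{i\ge2}u_i^{\beta-1}\le1$ once $\beta$ is large in
terms of $h$. For such $\beta$,
\[
  \lVert w\rVert_\beta^\beta\le w_1+w_2\sum_{i\ge2}u_i^{\beta-1}\le w_1+w_2\le1 .
  \qedhere
\]
\end{proof}

\section{Open problems}\label{sec:open}

\begin{question}
For $h=2$, Theorem~\ref{thm:weights} places $\sigma_2(w)$, up to constants, between
the $\ell^2$ and $\ell^1$ norms of $(W_j)$. What is its order for $w_i=i^{-1/2}$,
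$1\le i\le n$? For $h\ge3$, is $\sigma_h(w)/\lVert w\rVert_{h,\infty}$ bounded?
Theorem~\ref{thm:containers} gives no control over scales as far apart as $N$ and
$N^{o(1)}$.
\end{question}

\begin{question}
Does the factor $D^{-1/h}$ persist when $B_h$ sets are replaced by $B_h[g]$ sets,
for fixed $g\ge2$? The lower bound remains valid. The upper bound uses
\eqref{eq:disjoint}, whose proof needs each nonzero difference to occur few times,
and a $B_2[2]$ set can repeat one difference arbitrarily often.
\end{question}

\begin{question}
Our extremal laws place their weights in random order. Can they be made explicit?
In particular, is $\sum_{b\in B}b^{-1/2}=o(\sqrt{\log N})$ uniformly over Sidon sets
$B\subset[N]$?
\end{question}

\begin{thebibliography}{99}

\bibitem{Abbott} H.~L. Abbott, \emph{Sidon sets}, Canad. Math. Bull. \textbf{33}
(1990), 335--341.

\bibitem{BR} A.~Bailleul and R.~Riblet, \emph{On the largest Sidon subset in a
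finite subset of $\mathbb R^N$}, arXiv:2605.03181.

\bibitem{BMS} J.~Balogh, R.~Morris, and W.~Samotij, \emph{Independent sets in
hypergraphs}, J. Amer. Math. Soc. \textbf{28} (2015), 669--709.

\bibitem{BMSsurvey} J.~Balogh, R.~Morris, and W.~Samotij, \emph{The method of
hypergraph containers}, Proceedings of the International Congress of
Mathematicians (Rio de Janeiro, 2018); arXiv:1801.04584.

\bibitem{BoseChowla} R.~C. Bose and S.~Chowla, \emph{Theorems in the additive
theory of numbers}, Comment. Math. Helv. \textbf{37} (1962/63), 141--147.

\bibitem{DKLRS} D.~Dellamonica Jr., Y.~Kohayakawa, S.~J. Lee, V.~R\"odl, and
W.~Samotij, \emph{The number of $B_h$-sets of a given cardinality}, Proc. Lond.
Math. Soc. \textbf{116} (2018), 629--669.

\bibitem{HR} H.~Halberstam and K.~F. Roth, \emph{Sequences}, 2nd ed., Springer,
1983.

\bibitem{KW} D.~J. Kleitman and K.~J. Winston, \emph{On the number of graphs
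without $4$-cycles}, Discrete Math. \textbf{41} (1982), 167--172.

\bibitem{KLRS} Y.~Kohayakawa, S.~J. Lee, V.~R\"odl, and W.~Samotij, \emph{The
number of Sidon sets and the maximum size of Sidon sets contained in a sparse
random set of integers}, Random Structures Algorithms \textbf{46} (2015), 1--25.

\bibitem{KSS} J.~Koml\'os, M.~Sulyok, and E.~Szemer\'edi, \emph{Linear problems in
combinatorial number theory}, Acta Math. Acad. Sci. Hungar. \textbf{26} (1975),
113--121.

\bibitem{LGK} R.~Li, L.~Gavalakis, and I.~Kontoyiannis, \emph{Entropic additive
energy and entropy inequalities for sums and products}, arXiv:2506.20813.

\bibitem{MS} R.~Morris and D.~Saxton, \emph{The number of $C_{2\ell}$-free graphs},
Adv. Math. \textbf{298} (2016), 534--580.

\bibitem{ST} D.~Saxton and A.~Thomason, \emph{Hypergraph containers}, Invent. Math.
\textbf{201} (2015), 925--992.

\bibitem{STonline} D.~Saxton and A.~Thomason, \emph{Online containers for
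hypergraphs, with applications to linear equations}, J. Combin. Theory Ser. B
\textbf{121} (2016), 248--283.

\bibitem{Woo} J.~O. Woo, \emph{Sharp entropic stability for Sidon sets and their
generalizations}, arXiv:2609.23922.

\bibitem{YangC4} T.~Yang, \emph{The number of $C_4$-free graphs}, arXiv:2610.39595.

\bibitem{YangSidon} T.~Yang, \emph{Hypergraph containers with deferred
constraints}, arXiv:2611.39808.

\end{thebibliography}

\end{document}
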